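# The Weakest Rearrangement-Invariant Norm for Convex Programs with Globally Lipschitz Multipliers

Claude

*Autonomous unpublished manuscript*

**Summary.** Duality for a convex program with pointwise constraints is usually set up with perturbations in the uniform norm and multipliers which are measures. We ask how far this norm can be weakened when the program is *stable*: for every perturbation there is a unique multiplier, and it is a globally Lipschitz function of the perturbation, in total variation. Every stable program is shown to have a reference probability measure for which duality holds in the Brezis–Wainger–Hansson norm. For the class of stable programs this is the weakest possible rearrangement-invariant norm. In particular, the multipliers have densities in $L(\log L)^\gamma$ for all $\gamma<1/2$, but not always for $\gamma=1/2$. The proof rests on a dimension-free inequality for bounded strongly convex functions on the dual of a unital $C^*$-algebra, a nonquadratic counterpart of the little Grothendieck inequality.

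**Keywords:** Convex Duality, Measure Multipliers, Strong Convexity, Grothendieck Inequality, Rearrangement-Invariant Norms.

## Introduction

Mitter [1, Theorem 6(8)] characterizes the existence of dual solutions, with no duality gap, by an estimate $P(x_0+x)\ge P(x_0)-M|x|$ for the optimal value function $P$. He then recommends choosing the norm $|\cdot|$ as weak as this estimate permits, since a weaker norm gives more regular multipliers. His two examples are the $L^2$ norm and the uniform norm, the second being the price of state constraints.

How weak can the norm be made, if we know only that the dual solutions behave well in the uniform setting? Some hypothesis is needed, since for $P(x)=\max_t x(t)$ every Dirac mass is a dual solution. We assume that the dual solution is a globally Lipschitz function of $x_0$. The question then has an exact answer. There is a probability measure $\mu$, depending on the problem, such that the estimate holds at every $x_0$ with

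$$|x|_\mu=\left(\int_0^1\Big(\frac{x_\mu(t)}{\log(e^2/t)}\Big)^2\frac{dt}{t}\right)^{1/2},$$

where $x_\mu$ is the decreasing rearrangement of $|x|$ with respect to $\mu$. A rearrangement-invariant norm serves for all such problems if and only if it dominates a multiple of this one. Thus no $L^p$ norm with $p<\infty$ suffices, nor does the norm of $\exp L^2$.

The underlying inequality is proved in Section 2. It also determines, within a factor $O(\log\log n)$, the least range of an $\ell_1$-strongly convex function on any bounded convex subset of $\mathbb R^n$. Section 3 discusses earlier work and proves the duality theorems.

## 1 Notation and Basic Definitions

Throughout, $X$ is the real Banach space of self-adjoint elements of a unital $C^*$-algebra $\mathcal A$. The main example is $X=C(K)$ with $K$ compact Hausdorff. The general setting also covers matrix and operator constraints. The norms of $X$ and $X^*$ are written $\|\cdot\|$. A *state* is a positive $\mu\in X^*$ with $\mu(1)=1$; on $C(K)$ this is a Radon probability measure.

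A state $\mu$ and an element $x\in X$ determine a probability measure $m$ on $[0,\|x\|]$ by $\int\phi\,dm=\mu(\phi(|x|))$. The *decreasing rearrangement* of $x$ is

$$x_\mu(t)\triangleq\min\{s\ge0: m(s,\infty)\le t\},\qquad 0<t\le1 .$$

The same notation is used for measurable functions on $K$. The decreasing rearrangement of a function $g$ on $(0,1)$, for Lebesgue measure, is $g^\downarrow$.

An *r.i. norm* is a rearrangement-invariant Banach function norm $\rho$ on $(0,1)$ in the sense of [2]. It is monotone, is finite on bounded functions, and has the Fatou property. It obeys the *majorization principle* [2, Ch. 2, §4]: if $\int_0^t h^\downarrow\le\int_0^t g^\downarrow$ for all $t$, then $\rho(h)\le\rho(g)$.

Put $\lambda(t)\triangleq\log(e^2/t)$. The function $t\lambda(t)^2$ is increasing on $(0,1]$, and

$$\beta(g)\triangleq\left(\int_0^1 g^\downarrow(t)^2\,\frac{dt}{t\lambda(t)^2}\right)^{1/2}$$

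is an r.i. norm. It is the *Brezis–Wainger–Hansson norm* of the critical Sobolev embedding [3, 4]. The norm of $\exp L^q$ is equivalent to $\sup_t g^\downarrow(t)\lambda(t)^{-1/q}$, so it dominates a multiple of $\beta$ exactly when $q>2$. We write $|x|_\mu\triangleq\beta(x_\mu)$. On $C(K)$ this is a norm modulo $\mu$-null functions. Its subadditivity is not asserted or needed for noncommutative $\mathcal A$.

For $y\in X^*$ define

$$\omega_\mu(y,t)\triangleq\sup\{\langle x,y\rangle:\|x\|\le1,\ \mu(x^2)\le t\},\qquad [y]_\mu\triangleq\left(\int_0^1\omega_\mu(y,t)^2\,\frac{dt}t\right)^{1/2}.$$

Thus $\omega_\mu(y,\cdot)$ is a modulus of absolute continuity. The functional $[\,\cdot\,]_\mu$ is homogeneous and subadditive, and may be infinite.

**Proposition 1.** *Let $y\in X^*$ and let $\mu,\nu$ be states.*

(1) $\|y\|\le[y]_\mu$.

(2) *If $\mu\ge\theta\nu$ with $0<\theta\le 1$, then* $[y]_\mu^2\le[y]_\nu^2+\|y\|^2\log(1/\theta)$.

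(3) *There is a state $\mu_0$ with* $[y]_{\mu_0}\le\|y\|$.

(4) *If $[y]_\mu<\infty$, then $|\langle x,y\rangle|\le4|x|_\mu[y]_\mu$ for all $x\in X$.*

*Proof.* Statement (1) follows from $\omega_\mu(y,t)\ge\sqrt t\,\|y\|$, and (2) from $\omega_\mu(y,t)\le\omega_\nu(y,t/\theta)$ for $t\le\theta$. For (3), let $y=y_+-y_-\ne0$ be the Jordan decomposition and put $\mu_0=(y_++y_-)/\|y\|$. The Cauchy–Schwarz inequality gives $|\langle x,y\rangle|\le\|y\|\mu_0(x^2)^{1/2}$, which suffices.

For (4), write $\omega=\omega_\mu(y,\cdot)$ and note that $\omega(0+)=0$. Define $t_k$ by $\lambda(t_k)=2^{k+1}$ and put $s_k=x_\mu(t_k)$, so that $t_0=1$ and $s_0=0$. Let $x^{(k)}$ be the truncation of $x$ to $[-s_k,s_k]$, formed by functional calculus. Then

$$\|x^{(k)}-x^{(k-1)}\|\le s_k,\qquad \mu\big((x^{(k)}-x^{(k-1)})^2\big)\le s_k^2t_{k-1}.$$

Similarly $|\langle x-x^{(k)},y\rangle|\le\|x\|\omega(t_k)\to0$. Hence $|\langle x,y\rangle|\le\sum_{k\ge1}s_k\omega(t_{k-1})$. The interval $(t_{k+1},t_k)$ has mass $2^{-k-2}$ for $dt/(t\lambda^2)$ and mass $2^{k+1}$ for $dt/t$. By monotonicity of $x_\mu$ and $\omega$,

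$$\sum_{k\ge1}2^{-k}s_k^2\le4|x|_\mu^2,\qquad\sum_{k\ge1}2^k\omega(t_{k-1})^2\le2\|y\|^2+2[y]_\mu^2\le4[y]_\mu^2 .$$

Now apply the Cauchy–Schwarz inequality. ■

## 2 Some Results on Strongly Convex Functions

**Definition 1.** A convex function $\Phi$ on a convex set $S\subset X^*$ is *strongly convex* if

$$\Phi(y+v)+\Phi(y-v)\ge2\Phi(y)+\|v\|^2\qquad\text{whenever }y\pm v\in S. \tag{1}$$

We shall show that a set carrying a bounded strongly convex function is bounded for some $[\,\cdot\,]_\mu$. Strong convexity limits the variation of martingales in $S$, as in Pisier [5]. The main step, Lemma 3, constructs a martingale which detects the concentration of elements of $S$ at all scales together.

In this section all probability spaces are finite. The first lemma is an inequality of Khintchine–Rosenthal type. Its proof uses a Riesz product and absorbs the error term in the manner of Haagerup and Musat [6].

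**Lemma 1.** *Let the $\sigma$-fields $\mathcal G_1,\dots,\mathcal G_N$ and the symmetric signs $\xi_1,\dots,\xi_N$ be jointly independent. Let $z_i\in X$ and $v_i\in X^*$ be $\mathcal G_i$-measurable, with $\|z_i\|\le1$ and $\sum_i\|\mathbb Ez_i^2\|\le1/2$. Then*

$$\sum_i\mathbb E\langle z_i,v_i\rangle\le2\,\mathbb E\Big\|\sum_i\xi_iv_i\Big\| .$$

*Proof.* Fix the $v_i$ and numbers $\delta_i\ge0$ with $\sum\delta_i\le1/2$. Call $(z_i)$ admissible if each $z_i$ is $\mathcal G_i$-measurable, $\|z_i\|\le1$ and $\|\mathbb Ez_i^2\|\le\delta_i$. Let $M<\infty$ be the supremum of the left side over admissible families.

For an admissible family, the elements $u_i=(1-z_i^2)^{1/2}+\sqrt{-1}\,\xi_iz_i$ are independent unitaries. Their means $c_i$ are contractions with $0\le1-c_i\le\mathbb Ez_i^2$. Put

$$V=\operatorname{Im}(u_1\cdots u_N),\qquad a_i=c_1\cdots c_{i-1},\qquad b_i=c_{i+1}\cdots c_N .$$

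Then $\|V\|\le1$ and $\|1-a_i\|+\|1-b_i\|\le1/2$. Moreover

$$\mathbb E[\xi_iV\mid\mathcal G_i]=\operatorname{Re}(a_iz_ib_i)=z_i-r_i,\qquad r_i\triangleq\operatorname{Re}\big((1-a_i)z_i+a_iz_i(1-b_i)\big).$$

On random elements $q$ of $\mathcal A$, the expression $n(q)=\max(\|\mathbb Eq^*q\|,\|\mathbb Eqq^*\|)^{1/2}$ is a norm. It satisfies $n(q^*)=n(q)$, and $n(aqb)\le\|a\|\,n(q)\,\|b\|$ for nonrandom $a,b$. Hence $n(r_i)\le n(z_i)/2$. Also $\|r_i\|\le1/2$, so $(2r_i)$ is admissible. Therefore

$$\sum_i\mathbb E\langle z_i,v_i\rangle=\mathbb E\Big\langle V,\sum_i\xi_iv_i\Big\rangle+\sum_i\mathbb E\langle r_i,v_i\rangle\le\mathbb E\Big\|\sum_i\xi_iv_i\Big\|+\frac M2 .$$

Take the supremum on the left. ■

In the next two lemmas $S$ is convex, $0\in S$, and $\Phi\colon S\to[0,1]$ is strongly convex.

**Lemma 2.** *Let $(Y_s,W_s)$, $0\le s\le T$, be a martingale in $X^*\times[0,\infty)$ with conditionally symmetric increments. Assume $Y_s\in W_sS$, $W_0=1$ and $\mathbb Ee^{W_T}\le6$. Then*

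$$\sum_{s=1}^T\mathbb E\|Y_s-Y_{s-1}\|\le30\sqrt T .$$

*Proof.* Symmetry and nonnegativity imply $W_s\le2W_{s-1}$. Put $d_s=Y_s-Y_{s-1}$ and $\tau_0=0$. For $k\ge1$ let $\tau_k$ be the first $s$ with $W_s>2^k$, or $T$ if there is none. The martingale $2^{-k-1}Y_{s\wedge\tau_k}$ stays in $S$ and has conditionally symmetric increments. Applying (1) at each step and summing gives

$$\mathbb E\sum_{s\le\tau_k}\|d_s\|^2\le2\cdot4^{k+1}.$$

Doob's inequality gives $\Pr(\tau_k<T)\le6e^{-2^k}$, and this bound is trivial for $k=0$. By the Cauchy–Schwarz inequality,

$$\sum_s\mathbb E\|d_s\|=\sum_{k\ge1}\mathbb E\sum_{\tau_{k-1}<s\le\tau_k}\|d_s\|\le\sqrt{12T}\sum_{k\ge1}2^{k+1}e^{-2^{k-2}}\le30\sqrt T.\qquad ■$$

**Lemma 3.** *Let $(y,x_1,\dots,x_J)$ be random, with $y\in S$, $x_j\in X$, $\|x_j\|\le1$ and $\sum_j2^j\|\mathbb Ex_j^2\|\le1/2$. Then*

$$\mathbb E\Big(\sum_j\langle x_j,y\rangle^2\Big)^{1/2}\le180 .$$

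*Proof.* We let $2^J$ copies of $y$ undergo $J$ rounds of elimination. Each copy has its own timetable, and spends longer on round $j$ when $|\langle x_j,y\rangle|$ is larger.

Changing the signs of the $x_j$, we may assume $\eta_j\triangleq\langle x_j,y\rangle\ge0$. Choose random $a_j\ge0$ with $\sum a_j^2\le1$ and $\sum a_j\eta_j=(\sum\eta_j^2)^{1/2}$. Let $m_j$ be the least positive odd integer with $m_j\ge Ja_j^2$. Then $\sum m_j\le T\triangleq3J$. In $\{1,\dots,T\}$ lay out consecutive intervals $I_J,I_{J-1},\dots,I_1$, in this order, with $|I_j|=m_j$.

Take $N=2^J$ independent copies of all these data, marked by a first index $i$. Take further independent symmetric signs $\xi_{is}$, for $i\le N$ and $1\le s\le T$. Let $\mathcal G_{is}$ be generated by the $i$th copy and $\xi_{i1},\dots,\xi_{is}$. Define

$$Z_{ij}=\sum_{s\in I_{ij}}\xi_{is},\qquad w_i=\prod_{j=1}^J\mathbf 1\{Z_{ij}>0\},\qquad w_{is}=\mathbb E[w_i\mid\mathcal G_{is}].$$

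Since the lengths are odd, $w_{i0}=1/N$. Also

$$w_{is}-w_{i,s-1}=\sigma_{is}\xi_{is},\qquad \sigma_{is}\triangleq\mathbb E[w_i\xi_{is}\mid\mathcal G_{i,s-1}].$$

Put $Y_s=\sum_iw_{is}y_i$ and $W_s=\sum_iw_{is}$. The variable $W_T$ is binomial with mean $1$, so $\mathbb Ee^{W_T}\le e^{e-1}<6$. Lemma 2 applies with the filtration $\bigvee_i\mathcal G_{is}$, and yields

$$\sum_s\mathbb E\Big\|\sum_i\xi_{is}\sigma_{is}y_i\Big\|\le30\sqrt{3J}. \tag{2}$$

Let $z_{is}=x_{ij}$ if $s\in I_{ij}$ and $Z_{ik}>0$ for all $k>j$. In all other cases let $z_{is}=0$. This element is $\mathcal G_{i,s-1}$-measurable. Given the $i$th copy, the rounds $k>j$ are all survived with probability $2^{j-J}$. Hence

$$0\le\mathbb Ez_{is}^2\le\sum_j2^{j-J}\,\mathbb Ex_j^2,\qquad\text{so that}\qquad\sum_i\|\mathbb Ez_{is}^2\|\le\tfrac12 .$$

Apply Lemma 1 at each time $s$ with $v_i=\sigma_{is}y_i$, and use (2):

$$60\sqrt{3J}\ \ge\ \sum_{i,s}\mathbb E\big[\sigma_{is}\langle z_{is},y_i\rangle\big]=\sum_{i,s}\mathbb E\big[w_i\xi_{is}\langle z_{is},y_i\rangle\big]=\sum_{i,j}\mathbb E[w_iZ_{ij}\eta_{ij}].$$

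Conditionally on the $i$th copy the $Z_{ij}$ are independent and symmetric. Khintchine's inequality gives

$$\mathbb E[w_iZ_{ij}\mid\mathcal G_{i0}]=2^{-J}\,\mathbb E\big[|Z_{ij}|\mid\mathcal G_{i0}\big]\ge2^{-J}\sqrt{m_{ij}/3}\ge N^{-1}a_{ij}\sqrt{J/3}.$$

Thus $60\sqrt{3J}\ge\sqrt{J/3}\;\mathbb E\sum_ja_j\eta_j$, which is the assertion. ■

A separation argument of Pietsch type (see [7]) now produces the state.

**Theorem 1.** *Let $S\subset X^*$ be convex, $y_0\in S$ and $R>0$. If there is a strongly convex function $\Phi\colon S\to[0,R^2]$, then there is a state $\mu$ such that*

$$[y-y_0]_\mu\le520\,R\qquad\text{for every }y\in S.$$

*Proof.* By translation and scaling assume $y_0=0$ and $R=1$. Applying (1) to the segment $[0,y]$ shows that $\|y\|^2\le8$ on $S$. Consider all elements of $X$ of the form

$$\Big[\tfrac1{180}\Big(\sum_{j=1}^J\langle x_j,y\rangle^2\Big)^{1/2}-1\Big]1-\sum_{j=1}^J4^jx_j^2,\qquad J\ge1,\quad y\in S,\quad\|x_j\|\le1 . \tag{3}$$

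After padding with zeros, a convex combination of these is the expectation of (3) for a random tuple. Write it as $\alpha1-q$, where $q=\mathbb E\sum4^jx_j^2$, and put $B=\|q\|$. Since $\|\mathbb Ex_j^2\|\le4^{-j}B$, Lemma 3 applies to the elements $x_j/(1+B)$. It gives $\alpha\le B$, so $\alpha1-q$ is not both positive and invertible.

The positive invertible elements form an open convex cone. Separating it from the convex hull of the elements (3), we obtain a state $\mu$ which is nonpositive on all of them:

$$\Big(\sum_j\langle x_j,y\rangle^2\Big)^{1/2}\le180\Big(1+\sum_j4^j\mu(x_j^2)\Big).$$

Taking the supremum over $x_j$ with $\mu(x_j^2)\le8^{-j}$ gives $\sum_{j\ge1}\omega_\mu(y,8^{-j})^2\le360^2$. Therefore $[y]_\mu^2\le(8+360^2)\log8<520^2$. ■

In finite dimensions Theorem 1 is nearly reversible for every $S$. Let $X=\ell_\infty^n$, and let $S\subset\ell_1^n$ be nonempty, bounded and convex. Let $\Theta(S)$ be the infimum of $\sup\Phi-\inf\Phi$ over strongly convex $\Phi$ on $S$. This is the constant which governs mirror descent on $S$ [8, 9]. Put

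$$d(S)\triangleq\inf_\mu\sup_{y,y'\in S}[y-y']_\mu .$$

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $n\ge3$,*

$$c\,d(S)^2\le\Theta(S)\le C\,(\log\log n)\,d(S)^2 .$$

*Proof.* The lower bound is Theorem 1. The upper bound uses a variant of the root-logarithmic regularizer of Negrea et al. [10]. Average a nearly optimal $\mu$ with the uniform distribution. By Proposition 1(1),(2), translation and scaling, it suffices to bound $\Theta(S)$ when all $\mu_i\ge1/(2n)$ and $[y]_\mu\le1$ on $S$.

For $y\in S$ let $f=dy/d\mu$. Then $\int|f|\,d\mu\le1$ and $|f|\le2n$. The function $x=\operatorname{sgn}(f)\sqrt{\log(e+|f|)}$ therefore satisfies $x_\mu^2\le\min(\lambda,\Lambda)$, where $\Lambda=\lambda(1/(2n))$. Proposition 1(4) gives

$$\int|f|\sqrt{\log(e+|f|)}\,d\mu\le M\triangleq4\sqrt{1+\log(\Lambda/2)} .$$

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $1/\phi''(s)=(e+|s|)\sqrt{\log(e+|s|)}$. Then $0\le\phi(s)\le2|s|\sqrt{\log(e+|s|)}$. By Jensen's inequality,

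$$\int\frac{d\mu}{\phi''(f)}\le M+e\sqrt{\log(e+1)}\le2M .$$

Hence $(\int|h|\,d\mu)^2\le2M\int\phi''(f)h^2d\mu$ for every $h$. So $\Phi(y)=2M\int\phi(f)\,d\mu$ is strongly convex on $S$, with values in $[0,4M^2]$. ■

## 3 The Choice of Norm in the Duality Approach

### 3.1 Introduction

In conjugate duality [1, 11] the norm on the perturbations is at our disposal. Léonard [12] builds norms for a given problem from gauges of its level sets. In optimal control, integrability of the multipliers is used as a hypothesis, for instance to obtain exact $L^p$ penalties [13]. Here we deduce integrability from stability alone, with no reference measure given in advance.

Two classical results come closest. If $P$ is a continuous convex quadratic form, the little Grothendieck inequality and its noncommutative version provide a state for which the $L^2$ norm suffices [7]. For general stable problems, the level sets of the dual objective carry a bounded uniformly convex function, and so are weakly compact (see Grelier and Raja [14]). The theorems of Bartle, Dunford and Schwartz [15] and Akemann [16] then give a state with $\omega_\mu(y,t)\to0$ uniformly on each such set, but with no rate. Factorizations through Lorentz spaces are also known for linear operators under summing hypotheses [17]. Theorem 1 supplies the rate for convex functions, and Lemma 4 below shows that it is exact. We have not found either statement in the literature.

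To illustrate, let $K$ be compact Hausdorff and $C$ a convex set. Let $G\colon C\to\mathbb R$ be convex and $g\colon C\to C(K)$ pointwise convex, and put

$$P(x)=\inf\{G(u):u\in C,\ g(u)+x\le0\},\qquad x\in C(K).$$

**Theorem 2.** *Assume that for every $x\in C(K)$ this problem has a finite value and a unique Lagrange multiplier. Assume also that the multiplier is a globally Lipschitz function of $x$ in total variation. Then there is a probability measure $\mu$ on $K$ such that all the multipliers have densities in $L(\log L)^\gamma(\mu)$ for every $0\le\gamma<1/2$.*

*There is a problem with $K=[0,1]$ satisfying these assumptions for which no $\mu$ has this property with $\gamma=1/2$.*

*Proof.* The first part is contained in Corollary 2 below. For the second, apply Theorem 4 to the norm of $\exp L^2$, which does not dominate a multiple of $\beta$. This gives a problem violating condition (3) of that theorem. If all its multipliers lay in $L(\log L)^{1/2}(\mu)$, Hölder's inequality would imply that condition. ■

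### 3.2 Problem Formulation

We use the formulation of [1]. Let $U$ be a locally convex space, $L\colon U\to X$ linear and continuous, and $F\colon U\times X\to\overline{\mathbb R}$ convex. The primal and dual problems at $x_0$ are

$$P(x_0)=\inf_{u}F(u,Lu+x_0),\qquad\sup_{y\in X^*}\,[\langle x_0,y\rangle-P^*(y)],$$

where $P^*(y)=F^*(-L^*y,y)$. Suppose $P(x_0)$ is finite. Then the dual has solutions and there is no gap exactly when $\partial P(x_0)\neq\emptyset$, and in that case $\partial P(x_0)$ is the dual solution set. Only the convex function $P$ enters our arguments, and every convex function arises in this way, with $U=\{0\}$.

**Definition 2.** The problem, or the function $P$, is *$\kappa$-stable* if $P$ is finite on $X$, each $\partial P(x)$ consists of one point $y(x)$, and

$$\|y(x)-y(x')\|\le\kappa\|x-x'\|\qquad\text{for all }x,x'\in X.$$

It is *stable* if it is $\kappa$-stable for some $\kappa>0$.

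We need the standard duality between smoothness and strong convexity [18, §3.5].

**Proposition 2.** *If $P$ is $\kappa$-stable, then $\kappa P^*$ is strongly convex on its domain, and*

$$P(x+h)+P(x-h)\le2P(x)+\kappa\|h\|^2\qquad\text{for all }x,h\in X. \tag{4}$$

*Conversely, a finite continuous convex function satisfying (4) is $4\kappa$-stable.*

*Proof.* The second difference equals $\int_0^1\langle h,y(x+sh)-y(x-sh)\rangle\,ds$, which gives (4). Testing $P^*(y\pm v)$ at $x\pm h$, we get

$$P^*(y+v)+P^*(y-v)\ge2[\langle x,y\rangle-P(x)]+2\langle h,v\rangle-\kappa\|h\|^2 .$$

Strong convexity follows on taking the supremum over $x$ and $h$.

Conversely, (4) gives $0\le P(x+h)-P(x)-\langle h,y\rangle\le\kappa\|h\|^2$ for $y\in\partial P(x)$, so the subgradient is unique. If $y'\in\partial P(x')$ and $\|h\|=\|x'-x\|$, the same bounds give

$$\langle h,y'\rangle\le P(x'+h)-P(x')\le\langle h,y\rangle+4\kappa\|h\|^2.\qquad ■$$

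Inequality (4) passes from the functions $F(u,\cdot)$ to $P$. Thus problems with state costs such as $\int x_+^2\,d\nu$ or $\log\int e^x\,d\nu$, where $\nu$ is a probability measure, are stable whenever $P$ is finite and continuous. These examples have a reference measure built in. The next theorem says that every stable problem has one.

### 3.3 Duality Theorems in a Weaker Norm

**Theorem 3.** *Assume the problem is $\kappa$-stable.*

(1) *For every $x_0\in X$ and $R>0$ there is a state $\mu$ such that*

$$[y(x)-y(x_0)]_\mu\le520\,\kappa R\qquad\text{whenever }\|x-x_0\|\le R .$$

(2) *There is a single state $\mu$ such that $M_R\triangleq4\sup_{\|x\|\le R}[y(x)]_\mu$ is finite for every $R$. For this state,*

$$F(u,Lu+x_0+x)-P(x_0)\ge-M_R|x|_\mu\qquad\text{for all }u\in U,\ x\in X,\ \|x_0\|\le R. \tag{5}$$

*In particular $|P(x)-P(x')|\le M_R|x-x'|_\mu$ when $\|x\|,\|x'\|\le R$.*

*Proof.* The function $\Phi(y)=\kappa[P^*(y)-\langle x_0,y\rangle+P(x_0)]$ is nonnegative and strongly convex on its domain. If $\|x-x_0\|\le R$, then

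$$\Phi(y(x))=\kappa[\langle x-x_0,y(x)\rangle-P(x)+P(x_0)]\le\kappa\langle x-x_0,y(x)-y(x_0)\rangle\le\kappa^2R^2 .$$

So (1) follows from Theorem 1 with $S=\{\Phi\le\kappa^2R^2\}$.

For $k\ge1$ let $\mu_k$ be the state given by (1) with $x_0=0$ and $R=k$. Let $\mu_0$ be given by Proposition 1(3) for $y(0)$, and put $\mu=\sum_{k\ge0}2^{-k-1}\mu_k$. Proposition 1(1),(2) shows that every $M_R$ is finite. Finally, Proposition 1(4) gives

$$P(x_0+x)-P(x_0)\ge\langle x,y(x_0)\rangle\ge-M_R|x|_\mu.\qquad ■$$

**Corollary 2.** *Assume the problem is stable and $X=C(K)$, and let $\mu$ be as in Theorem 3(2). Then each $y(x)$ has a density $f$ with respect to $\mu$, and*

$$\int_0^1\Big(\int_0^tf_\mu(s)\,ds\Big)^2\frac{dt}t\le[y(x)]_\mu^2 . \tag{6}$$

*For $0\le\gamma<1/2$, these densities are bounded in $L(\log L)^\gamma(\mu)$ as $x$ ranges over a bounded set.*

*Proof.* Write $y=y(x)$. Let $\phi$ be a Borel function with $|\phi|\le1$ and $\int|\phi|\,d\mu\le t$. Approximating $(1-\epsilon)\phi$ by continuous functions in $L^1(\mu+|y|)$ shows that $\int\phi\,dy\le\omega_\mu(y,t)$. Since $\omega_\mu(y,0+)=0$, we have $y\ll\mu$. The supremum over $\phi$ gives $H(t)\triangleq\int_0^tf_\mu\le\omega_\mu(y,t)$, and (6) follows.

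The norm of $L(\log L)^\gamma$ is equivalent to

$$\int_0^1f_\mu\lambda^\gamma\,dt=2^\gamma H(1)+\gamma\int_0^1H\lambda^{\gamma-1}\,\frac{dt}t .$$

For $\gamma<1/2$ this is at most $C_\gamma[y]_\mu$, by the Cauchy–Schwarz inequality. ■

We turn to optimality. Since $\mu$ may be chosen after the problem is given, one badly integrable multiplier proves nothing. We use infinitely many independent copies of it, which no change of measure can improve simultaneously.

Fix Borel functions $\theta_1,\theta_2,\dots\colon[0,1]\to(0,1)$ which are independent and uniformly distributed under Lebesgue measure.

**Lemma 4.** *Let $f\ge0$ be a Borel function on $(0,1)$ which vanishes on $[1/2,1)$, with $\int f=1$ and*

$$\int_0^1\Big(\int_0^tf^\downarrow\Big)^2\frac{dt}t<\infty . \tag{7}$$

*Let $y_i$ be the measure on $[0,1]$ with density $f_i=f\circ\theta_i$. There is a nondecreasing stable $P$ on $C[0,1]$ with the following property: for every open ball there are $c>0$ and points $x_i$ of the ball such that $y(x_i)\ge c\,y_i$ for all $i$.*

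*Proof.* Put $\eta(s)=\int(f-1/s)_+$. The set $\{f>1/s\}$ has measure at most $s$, so $\eta(s)\le\int_0^sf^\downarrow$. Define $\psi$ on $[0,1]$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(s)=\int_0^1\min(f(t),1/s)^2\,dt+\frac{\eta(s)^2}s .$$

The right side is integrable, by (7) and the identity $\int_0^\infty\min(a,1/s)^2ds=2a$. Let $b=\psi'(1)$.

Let $\Delta$ be the set of finitely supported probability vectors. Write $y_w=\sum w_iy_i$ and $\Psi(w)=\sum\psi(w_i)$, and define

$$Q(x)=\sup_{w\in\Delta}\,[\langle x,y_w\rangle-\Psi(w)] .$$

This function is finite, convex, nondecreasing and $1$-Lipschitz.

We first show that $Q$ is stable. Let $h$ be finitely supported with $\sum h_i=0$, and let $v\in\Delta$ be positive on the support of $h$. Split $f_i$ into $\min(f_i,1/v_i)$ and $(f_i-1/v_i)_+$. Subtracting the means of both parts does not change $\sum h_if_i$. Estimating the first parts in $L^2$, by independence, and the second parts in $L^1$, we obtain

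$$\|y_h\|\le\Big(\sum_ih_i^2\int\min(f,1/v_i)^2\Big)^{1/2}+2\sum_i|h_i|\eta(v_i).$$

Since $\sum|h_i|\eta(v_i)\le(\sum h_i^2\eta(v_i)^2/v_i)^{1/2}$, it follows that $\|y_h\|^2\le5\sum h_i^2\psi''(v_i)$. Integration along a segment with endpoints $w\pm h\in\Delta$ gives

$$\Psi(w+h)+\Psi(w-h)\ge2\Psi(w)+\|y_h\|^2/5 .$$

Consequently

$$Q(x+x')+Q(x-x')\le2Q(x)+\sup_{a\ge0}\,[2a\|x'\|-a^2/5]=2Q(x)+5\|x'\|^2,$$

and $Q$ is stable by Proposition 2.

Next we show that each $y_i$ is a derivative of $Q$. The set $\{\theta_i<1/2\}$ has $y_i$-measure $1$, and $y_l$-measure $1/2$ for $l\ne i$. The $f_l$ are uniformly integrable. By Lusin's theorem, the indicator of this set is therefore within $1/8$ of one continuous $[0,1]$-valued function in all the spaces $L^1(y_l)$. Multiplying that function by $4b$, we get $z_i$ with

$$\|z_i\|\le4b,\qquad\langle z_i,y_l\rangle\le\langle z_i,y_i\rangle-b\quad(l\ne i).$$

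For $w\in\Delta$,

$$\langle z_i,y_w\rangle-\Psi(w)\le\langle z_i,y_i\rangle-b(1-w_i)-\psi(w_i)\le\langle z_i,y_i\rangle-\psi(1).$$

So the supremum defining $Q(z_i)$ is attained at the $i$th vertex of $\Delta$, and $Q'(z_i)=y_i$.

Finally, choose $p_k\in C[0,1]$ and $0<r_k\le1$ so that every open ball contains one of the closed balls with center $p_k$ and radius $4br_k$. Put

$$P(x)=\sum_{k\ge1}2^{-k}r_k^2\Big[Q\Big(\frac{x-p_k}{r_k}\Big)-Q\Big(\frac{-p_k}{r_k}\Big)\Big].$$

This function is convex, nondecreasing and $1$-Lipschitz, and it satisfies (4) with $\kappa=5$. Hence it is stable. It remains nondecreasing when its $k$th term is removed, so $y(p_k+r_kz_i)\ge2^{-k}r_ky_i$ for all $i$. ■

**Theorem 4. (weakest norm).** *Let $\rho$ be an r.i. norm. The following are equivalent:*

(1) *$\beta\le C\rho$ for some constant $C$.*

(2) *For every $X$ as in Section 1 and every stable problem on $X$, there is a state $\mu$ such that for each $R$ there is an $M$ with*

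$$P(x_0+x)\ge P(x_0)-M\rho(x_\mu) \tag{8}$$

*for all $x\in X$ and $\|x_0\|\le R$.*

(3) *For every stable problem on $C[0,1]$ of the form $P(x)=\inf\{G(u):u\in C[0,1],\ u\ge x\}$, with $G$ convex and continuous, there is a probability measure $\mu$ with the following property: for each $x_0$ there are $M,\epsilon>0$ such that (8) holds whenever $\rho(x_\mu)\le\epsilon$.*

*Proof.* (1) ⇒ (2) is Theorem 3, and (2) ⇒ (3) is trivial.

(3) ⇒ (1). Let $f\ge0$ vanish on $[1/2,1)$, with $\int f=1$ and $\int f^2t\lambda^2\,dt<\infty$. Hardy's inequality and the monotonicity of $t\lambda^2$ give

$$\int_0^1\Big(\int_0^tf^\downarrow\Big)^2\frac{dt}t\le4\int_0^1(f^\downarrow)^2\,t\lambda^2\,dt\le4\int_0^1f^2\,t\lambda^2\,dt .$$

So Lemma 4 applies. Its function $P$ is nondecreasing, and hence has the form required in (3), with $G=P$. Let $\mu$ be the measure provided by (3).

Differentiating (8) along rays shows that the closed sets

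$$\{x_0:|\langle x,y(x_0)\rangle|\le n\rho(x_\mu)\text{ for all }x\},\qquad n=1,2,\dots,$$

cover $C[0,1]$. By Baire's theorem one of them contains a ball. Lemma 4 then gives a constant $M'$ such that

$$\langle x,y_i\rangle\le M'\rho(x_\mu)\qquad\text{for all }i\text{ and all continuous }x\ge0. \tag{9}$$

Let $E$ be a Borel set of full Lebesgue measure on which $\mu$ is absolutely continuous. For fixed $t$, the functions $\mathbf 1\{\theta_i<t\}-t$ are uniformly bounded and orthogonal, so they tend weak* to zero in $L^\infty$. Hence

$$\mu(E\cap\{\theta_i<t\})\to t\mu(E)\le t\qquad(i\to\infty).$$

Consider a finite sum $g=\sum_kc_k\mathbf 1_{(0,t_k)}$ with $c_k>0$ and $0<t_k\le1/2$. Fix $i$ so large that every set $A_k=E\cap\{\theta_i<t_k\}$ has $\mu(A_k)<2t_k$. By regularity and Urysohn's lemma, there are continuous functions $0\le x_k\le1$ with

$$\int x_k\,d\mu\le2t_k,\qquad\langle x_k,y_i\rangle\ge\tfrac12y_i(A_k)=\tfrac12\int_0^{t_k}f .$$

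For $x=\sum c_kx_k$, subadditivity of $x\mapsto\int_0^tx_\mu$ gives

$$\int_0^tx_\mu\le\sum_kc_k\min(t,2t_k)\le2\int_0^tg .$$

By the majorization principle $\rho(x_\mu)\le2\rho(g)$, so (9) yields $\int fg\le4M'\rho(g)$. By monotone convergence this holds for every nonincreasing $g\ge0$.

Now fix a nonincreasing $g\ge0$ with $\rho(g)<\infty$. Every nonzero $f\ge0$ in $L^2((0,\tfrac12),t\lambda^2dt)$ is integrable and can be normalized as above, so $\int fg<\infty$ for all such $f$. By the uniform boundedness principle, $\int_0^{1/2}g^2/(t\lambda^2)\,dt<\infty$. Hence $\beta(g)<\infty$.

If (1) failed, there would be nonincreasing $g_n\ge0$ with $\rho(g_n)\le2^{-n}$ and $\beta(g_n)\ge n$. Their sum would have $\rho\le1$ and $\beta=\infty$, a contradiction. ■

**Remark.** Stability is needed only along feasible directions, in the spirit of the relative continuity of [1], when these form a complemented subspace $Z$. This includes closed subspaces of finite codimension. Suppose $\operatorname{dom}P=\bar x+Z$, and $P$ is finite there with a globally Lipschitz derivative into $Z^*$. If $\Pi$ is a bounded projection onto $Z$, then $x\mapsto P(\bar x+\Pi x)$ is stable. Its derivative at $z\in Z$ belongs to $\partial P(\bar x+z)$. So (5) holds, with suitable constants, for all $x_0\in\operatorname{dom}P$.

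**Remark.** Lipschitz dependence on a ball is not enough for the bounds of Theorem 3, even on smaller balls. Let $e_i(t)=\sqrt2\sin\pi it$ and $\hat x_i=\int_0^1xe_i\,dt$. On the closed unit ball of $C[0,1]$ put

$$P(x)=\sum_{i\ge1}\frac{\hat x_i^2}{2+x(1/i)},$$

and let $P=+\infty$ elsewhere. Inside the ball, its second derivative in the direction $h$ is

$$\sum_i\frac2{2+x(1/i)}\Big(\hat h_i-\frac{\hat x_i\,h(1/i)}{2+x(1/i)}\Big)^2 .$$

By Bessel's inequality this lies between $0$ and $8\|h\|^2$. So $P$ is convex and $y(\cdot)$ is Lipschitz on the open ball. For small $\epsilon>0$,

$$y(\epsilon e_i)=\epsilon e_i\,dt-\tfrac14\epsilon^2\delta_{1/i}.$$

Every probability measure satisfies $\mu\{1/i\}\to0$, and hence $[y(\epsilon e_i)]_\mu\to\infty$ as $i\to\infty$.
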